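\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf A Threshold for Leadership in a Collective Migration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model, each of $N$ agents divides its attention between a target velocity and the other agents, and the total attention paid to the target is at most $M<N$. We ask when it pays to concentrate this budget on leaders, assuming that the target lies outside the convex hull of the initial velocities.
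For every Lipschitz distance-dependent interaction function $0\le a\le 1$, including the Cucker--Smale one, we prove that the best rate of convergence over all time-dependent controls is $M/N$, the rate of equal sharing. If $a(0)>1$, this fails for an open set of initial data. On a fixed strongly connected network, equal sharing has the best rate if and only if the network is symmetric and its Laplacian has no eigenvalue above $1$.

The threshold also governs the optimal controls for the final cost, uniformly in the time horizon. If $\sup a<1$ and $a$ is positive with at most polynomial decay, leadership dies out exponentially, and in dimension one it ends after a bounded time. If $a$ is a constant in $(1,N/M)$ and $M$ is an integer, optimal controls stay within a bounded $L^1$ distance of a pure leader--follower strategy. The main tool is a sharp inequality for monotone paths, which extends an inequality of Friedland and Karlin to time-dependent systems.
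\end{abstract}

\section*{Introduction}

A migrating group does not need all of its members to know the way. A few informed individuals can guide the others \cite{Couzin}, and when information is costly, evolutionary models predict that a population may branch into \emph{leaders} and \emph{followers} \cite{Guttal,Pais}. A similar economy appears in the control of alignment systems such as the Cucker--Smale model \cite{CS}, which can be steered to consensus by acting on few agents at a time \cite{Caponigro}. It is less clear whether a group that divides its tasks does better than one in which everybody contributes a little.

Piccoli, Pouradier Duteil and Scharf \cite{PPS} turned the choice of leaders into an optimal control problem. Their \emph{collective migration model} is
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i\\
\dot v_i=\alpha_i(V-v_i)+(1-\alpha_i)\dfrac1N\displaystyle\sum_{j=1}^N a(|x_j-x_i|)(v_j-v_i)
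\end{cases}\quad i\in\{1,\dots,N\},
\end{equation}
with positions $x_i\in\R^d$, velocities $v_i\in\R^d$ and target velocity $V$. The controls $\alpha_i(t)\in[0,1]$ satisfy $\sum_i\alpha_i\le M$, and the cost is $\V=\frac1N\sum_i|v_i-V|^2$. The distinctive feature of the model is the factor $1-\alpha_i$: an agent that senses the target listens less to the group. The analysis in \cite{PPS} concerns $a\equiv1$, with $N=2$ or $M\le1$. It shows that one should control the agents furthest from the target, possibly after an initial period of ``Inactivation''. It relies on the fact that for $a\equiv 1$ the mean velocity obeys a closed equation. This is lost for other interactions, in particular for the Cucker--Smale function $a(\ell)=(1+\ell^2)^{-p/2}$.

Here we study \eqref{model} with a general interaction function, any number of agents and any budget $0<M<N$. We assume throughout that $V$ lies outside the convex hull of the initial velocities, so that the group cannot find the target by averaging alone. It turns out that $a\equiv1$ lies exactly on the border between two opposite regimes.

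Equal sharing, $\alpha_i\equiv M/N$, gives convergence at exponential rate $M/N$. We prove that if $a$ is Lipschitz and $0\le a\le1$, then no control has a better rate, however the leaders are chosen or rotated. If $a(0)>1$, equal sharing is beaten on an open set of initial data. For fixed networks, which we allow to be directed, we obtain an exact criterion: on a strongly connected network, equal sharing has the best rate if and only if the Laplacian is symmetric with largest eigenvalue at most $1$.

We then consider the main problem of \cite{PPS}, the minimization of $\V(T)$. Suppose that $a\le 1$ is positive and decays at most polynomially. Then optimal control improves on equal sharing by a factor that is bounded independently of $T$, and the total duration of Inactivation is bounded too. If moreover $\sup a<1$, every optimal control approaches equal sharing exponentially fast, in the sense of cumulative effort. In dimension one it is exactly equal sharing after a time that does not depend on $T$.

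Strong interaction favors leaders. If $a$ is a constant in $(1,N/M)$ and $M$ is an integer, optimal controls are close to strategies with pure leaders, pure followers and a bounded number of changes of role. On a fixed symmetric network with weights between two positive constants, and for integer $M$, we find the optimal rate up to $O(M^2/N^2)$: the best connected agents should lead, provided that their degree exceeds $1$. We do not determine the exact rate for general strong interactions. On fixed networks, we show that computing it is NP-hard arbitrarily close to the threshold.

For constant controls on a fixed network, the optimality of equal sharing is known. It amounts to the inequality $\rho(DP)\ge\frac1N\operatorname{tr}D$ of Friedland and Karlin \cite{FK}, where $\rho$ is the spectral radius, $D\ge0$ is diagonal and $P$ is symmetric, stochastic and positive semidefinite. Delmas, Dronnier and Zitt \cite{DDZ1,DDZ2} developed this static theory for vaccination, including the role of negative eigenvalues. Static leader selection for fast convergence is studied for instance in \cite{Patterson}, and switching between consensus protocols in \cite{Ron}.

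Our difficulty is time dependence. Lower bounds by time averages are known for cooperative systems in which only the diagonal varies, see \cite{HSV} and \cite[Theorem II.9]{Mier}. The bound of Clairambault, Gaubert and Perthame \cite{CGP} lets the other entries vary, but replaces them by their geometric means. In \eqref{model} these means vanish for any agent that is a full leader during some time interval. We use instead an inequality for monotone paths, proved by stopping each coordinate when its local average reaches a given level. Related discrete sums are estimated in learning with feedback graphs \cite{Alon,Dann}, but here we need the sharp constant and a remainder term. To pass from the remainder to optimal controls, we follow the usual scheme of turnpike theory, which combines dissipativity with a comparison control \cite{GHS,HZ}.

Section \ref{sec:prelim} sets up the problems and Section \ref{sec:ineq} proves the inequality. Optimal rates are studied on fixed networks in Section \ref{sec:fixed} and for distance-dependent interaction in Section \ref{sec:rate}. Section \ref{sec:final} treats the final cost under weak interaction, and Section \ref{sec:strong} treats strong interaction.

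\section{Migration rate and preliminary remarks}\label{sec:prelim}

We fix $N\ge2$ and $0<M<N$, and write $m=M/N$. Passing to a moving frame, we take $V=0$. A \emph{control} is a measurable function $\alpha$ with values in $[0,1]^N$ and $\sum_i\alpha_i\le M$. The \emph{uniform control} is $\alpha_i\equiv m$.

For $f,g\in\R^N$ we set $\ip fg=\frac1N\sum_if_ig_i$, $\|f\|^2=\ip ff$ and $\bar f=\ip f\one$. Products, quotients and inequalities of vectors are taken componentwise. A scalar also stands for a constant vector, and a vector placed before a matrix stands for a diagonal matrix. We denote by $J$ the matrix whose entries all equal $1/N$. In $\R^d$ we use a dot for the scalar product and $|\cdot|$ for the norm.

\subsection{Matrix form of the dynamics}

A \emph{network} is a family of weights $a_{ij}\ge0$, $i\ne j$. Its Laplacian is $(Lf)_i=\frac1N\sum_{j\ne i}a_{ij}(f_i-f_j)$, and $k_i=L_{ii}$ is the \emph{degree} of agent $i$. If the weights are symmetric, then $\ip f{Lf}=\frac1{2N^2}\sum_{i\neq j}a_{ij}(f_i-f_j)^2$, so
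\begin{equation}\label{gap}
(\min a_{ij})\,\|f-\bar f\|^2\le\ip f{Lf}\le(\max a_{ij})\,\|f-\bar f\|^2 .
\end{equation}
We study the equation
\begin{equation}\label{dyn}
\dot v=-\alpha v-(1-\alpha)Lv
\end{equation}
in two settings. On a \emph{fixed network}, $L$ is constant. In the \emph{full model} \eqref{model}, $\dot x=v$ and $L=L(x)$ has weights $a(|x_i-x_j|)$. The next two hypotheses are in force throughout.

\begin{hyp}\label{h:a}
The function $a:[0,\infty)\to[0,\infty)$ is bounded and Lipschitz.
\end{hyp}

\begin{hyp}\label{h:hull}
The distance $\delta$ from $0$ to the convex hull of $v_1(0),\dots,v_N(0)$ is positive.
\end{hyp}

Choose a unit vector $\ee$ with $\ee\cdot v_i(0)\ge\delta$ for all $i$. Put $\xi_i=\ee\cdot v_i$, $R=\max_i|v_i|$ and $\sigma=\delta/R(0)$. Along a given trajectory, let $\Phi(t)$ be the $N\times N$ fundamental matrix of \eqref{dyn}.

\begin{prop}\label{p:basic}
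In both settings the following hold.
\begin{itemize}
\item[(i)] $R$ is nonincreasing. A convex cone that contains all the $v_i(s)$ contains all the $v_i(t)$ for $t\ge s$.
\item[(ii)] $\xi_i\ge\sigma|v_i|$ and $\xi_i(t)\geq\delta e^{-t}$. Moreover,
\[
\tfrac\sigma NR\le\bar\xi\le|\bar v|\le\sqrt\V\le R,\qquad \delta\|\Phi\|_\infty\le R\le R(0)\|\Phi\|_\infty .
\]
\item[(iii)] If the control is uniform on $[s,t]$, then $R(t)\le e^{-m(t-s)}R(s)$. If the weights are also symmetric, then $\V(t)\le e^{-2m(t-s)}\V(s)$.
\end{itemize}
\end{prop}

\begin{proof}
The matrix in \eqref{dyn} has nonnegative off-diagonal entries and row sums $-\alpha_i$. The transition matrix from $s$ to $t$ is therefore nonnegative, with row sums in $[e^{-(t-s)},1]$. For the uniform control these sums equal $e^{-m(t-s)}$. This gives all the claims but the last, which follows by differentiating $\V$ and using \eqref{gap}.
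\end{proof}

\subsection{Optimization problems}

The \emph{rate} of a control is $r(\alpha)=\liminf_{t\to\infty}\left(-\frac1{2t}\log\V(t)\right)$.

\begin{prob}\label{pb:rate}
Find $r^*=\sup_\alpha r(\alpha)$.
\end{prob}

\begin{prob}\label{pb:final}
Given $T>0$, describe the controls that minimize $\V(T)$.
\end{prob}

Proposition \ref{p:basic} gives $m\le r^*\le1$. It also shows that on a fixed network $r(\alpha)$ is the decay rate of $\|\Phi\|_\infty$, and so does not depend on the initial velocities. Problem \ref{pb:final} has solutions, since the dynamics are affine in $\alpha$, the control set is compact and convex, and trajectories are uniformly bounded on $[0,T]$ (see \cite{BP}). We call these solutions \emph{optimal controls}.

\begin{remark}
Hypothesis \ref{h:hull} cannot simply be dropped. If $a>0$ and $\bar v(0)=0$, the uniform control keeps $\bar v=0$ and keeps the positions bounded. By \eqref{gap}, its rate then exceeds $m$.
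\end{remark}

\section{An inequality for monotone paths}\label{sec:ineq}

Let $L$ be symmetric and $P=I-L$. Then $\dot{\bar\xi}=-\ip\alpha{P\xi}$. Whenever $P\xi$ is not a constant vector, a suitable control makes $\bar\xi$ decay faster than at rate $m$, so an instantaneous estimate of $\bar\xi$ cannot solve Problem \ref{pb:rate}. On the other hand, $u=e^t\xi$ satisfies
\begin{equation}\label{udyn}
\dot u=(1-\alpha)Pu .
\end{equation}
When $Pu>0$, the components of $u$ are nondecreasing and $1-\bar\alpha=\ip{\dot u}{1/Pu}$. We shall bound the integral of this quantity along an arbitrary monotone path.

In this section, $K$ is a symmetric matrix with nonnegative entries and $Q(z)=\ip z{Kz}$. The path $u:[s,T]\to\R^N$ is Lipschitz, with nondecreasing components. We put $y=Ku$ and assume that $y_-:=\min_iy_i(s)>0$. For $\lambda>0$, define
\[
z^\lambda_i(t)=\int_s^t\dot u_i(\tau)\,1_{\{y_i(\tau)<\lambda\}}\,d\tau .
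\]

\begin{lemma}\label{l:stop}
For every $\lambda>0$,
\begin{equation}\label{stop}
\int_s^T\ip{\dot u}{(\lambda-y)_+}\,dt\le\ip{z^\lambda(T)}{\lambda-y(s)}-\tfrac12Q(z^\lambda(T)).
\end{equation}
\end{lemma}

\begin{proof}
Since $z^\lambda\le u-u(s)$ and $K$ has nonnegative entries, $y\ge y(s)+Kz^\lambda$. Hence
\[
\ip{\dot u}{(\lambda-y)_+}=\ip{\dot z^\lambda}{\lambda-y}\le\ip{\dot z^\lambda}{\lambda-y(s)}-\ip{\dot z^\lambda}{Kz^\lambda}.
\]
By the symmetry of $K$, the last product is the derivative of $\frac12Q(z^\lambda)$.
\end{proof}

The levels $\lambda$ are put together by means of the identity
\begin{equation}\label{layer}
\frac1b=2\int_{y_-}^\infty(\lambda-b)_+\frac{d\lambda}{\lambda^3}\qquad(b\ge y_-).
\end{equation}

\begin{theorem}[Path inequality]\label{t:path}
Let $\theta>0$ be such that $Q(z)\ge\theta\bar z^2$ for all $z\ge0$. Then
\[
\int_s^T\ip{\dot u}{1/y}\,dt\le\frac1\theta\log\Big(1+\theta\,\frac{\bar u(T)-\bar u(s)}{y_-}\Big).
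\]
\end{theorem}

\begin{proof}
Let $S=\bar u(T)-\bar u(s)$ and $z=z^\lambda(T)$, so that $0\le\bar z\le S$. The right side of \eqref{stop} is at most
\[
(\lambda-y_-)\bar z-\tfrac\theta2\bar z^2\le\int_0^S(\lambda-y_--\theta\tau)_+\,d\tau .
\]
Multiply by $2\lambda^{-3}$ and integrate over $\lambda\ge y_-$. Using \eqref{layer} on both sides, we obtain $\int_s^T\ip{\dot u}{1/y}\,dt\le\int_0^S(y_-+\theta\tau)^{-1}d\tau$.
\end{proof}

Suppose now that $K\one=\one$ and that $K$ is positive semidefinite. Then
\begin{equation}\label{split}
Q(z)=\bar z^2+Q(z-\bar z)\ge\bar z^2\qquad\text{for all }z\in\R^N,
\end{equation}
and $y_-\le\bar y(s)=\bar u(s)$. Theorem \ref{t:path} with $\theta=1$ gives
\begin{equation}\label{main}
\int_s^T\ip{\dot u}{1/y}\,dt\le\log\frac{\bar u(T)}{y_-},
\end{equation}
with equality for $u=e^t\one$. To identify optimal controls we need to know how much is lost away from this case.

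\begin{theorem}[Path inequality with remainder]\label{t:rem}
Suppose that $K\one=\one$ and that all eigenvalues of $K$ are at least $\mu\ge0$. Then
\[
\int_s^T\ip{\dot u}{1/y}\,dt+\mu\int_s^T\ip{(u-y)^2}{\dot y/y^3}\,dt\le\log\frac{\bar u(T)}{\bar u(s)}+B,
\]
where
\[
B=\frac{Q(u(s)-\bar u(s))}{2y_-^2}+\frac{(\bar u(s)-y_-)^3}{3y_-^3}.
\]
\end{theorem}

\begin{proof}
Continue the path after $T$ by $\dot u=Ku$. Then $\dot y=Ky$, so $y$ stays positive and $u$ stays monotone. On the added piece, $\ip{\dot u}{1/y}=1=\frac d{dt}\log\bar u$. Stop at a time $T'\ge T$ with $\bar u(T')\ge\max_iy_i(T)$. It suffices to prove the inequality with $T'$ in place of $T$ in the first integral and in the logarithm.

Put $w^\lambda=u(s)+z^\lambda(T')-\lambda$. On $[s,T']$, twice the right side of \eqref{stop} equals $Q(u(s)-\lambda)-Q(w^\lambda)$. By \eqref{layer} and \eqref{split},
\[
\int_s^{T'}\ip{\dot u}{1/y}\,dt\le\int_{y_-}^\infty\Big[Q(u(s)-\bar u(s))+(\lambda-\bar u(s))^2-Q(w^\lambda)\Big]\frac{d\lambda}{\lambda^3}.
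\]
The mean of $w^\lambda$ is at most $\bar u(T')-\lambda$. So for $\lambda\ge\bar u(T')$, \eqref{split} gives $Q(w^\lambda)\ge(\lambda-\bar u(T'))^2$. For smaller $\lambda$ we use $Q(w^\lambda)\ge\mu\|w^\lambda\|^2$. Integrating \eqref{layer} in $b$ shows that
\[
\int_{y_-}^\infty\Big[(\lambda-\bar u(s))_+^2-(\lambda-\bar u(T'))_+^2\Big]\frac{d\lambda}{\lambda^3}=\log\frac{\bar u(T')}{\bar u(s)}.
\]
The term $Q(u(s)-\bar u(s))$ and the part $\lambda\le\bar u(s)$ of the term $(\lambda-\bar u(s))^2$ together contribute at most $B$. Therefore
\[
\int_s^{T'}\ip{\dot u}{1/y}\,dt+\mu\int_{y_-}^{\bar u(T')}\|w^\lambda\|^2\frac{d\lambda}{\lambda^3}\le\log\frac{\bar u(T')}{\bar u(s)}+B .
\]
Finally, let $t\in(s,T)$ with $\dot y_i(t)>0$, and let $\lambda=y_i(t)$. Then $y_i<\lambda$ exactly on $[s,t)$, so $w_i^\lambda=u_i(t)-y_i(t)$. The substitution $\lambda=y_i(t)$ gives
\[
\int_s^T(u_i-y_i)^2\frac{\dot y_i}{y_i^3}\,dt=\int_{y_i(s)}^{y_i(T)}(w_i^\lambda)^2\frac{d\lambda}{\lambda^3}\le\int_{y_-}^{\bar u(T')}(w_i^\lambda)^2\frac{d\lambda}{\lambda^3}.
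\]
Averaging over $i$ completes the proof.
\end{proof}

\section{Optimal rate on a fixed network}\label{sec:fixed}

\subsection{Symmetric networks}

\begin{theorem}[Speed limit]\label{t:speed}
On a fixed symmetric network, let $\kappa=\max\{1,\lmax(L)\}$. Every control satisfies
\[
|\bar v(T)|\ge\bar\xi(T)\ge\delta\exp\Big(-\kappa\int_0^T\bar\alpha\,dt\Big)\qquad\text{for all }T\ge0 .
\]
In particular, $r^*=m$ if $\lmax(L)\le1$. If in addition the initial velocities are all equal, the uniform control minimizes $\V(T)$ for every $T$, and hence also $\int_0^T\V\,dt$.
\end{theorem}

\begin{proof}
The matrix $K=I-L/\kappa$ is positive semidefinite, so its diagonal is nonnegative. Its other entries are nonnegative as well, and $K\one=\one$. Since $\xi>0$ and $\kappa\ge1$,
\[
\dot\xi\ge-\kappa\alpha\xi-(1-\alpha)L\xi=-\kappa\xi+\kappa(1-\alpha)K\xi .
\]
By comparison, $\xi\ge e^{-\kappa t}u$, where $\dot u=\kappa(1-\alpha)Ku$ and $u(0)=\delta\one$. Inequality \eqref{main} gives $\kappa\int_0^T(1-\bar\alpha)\,dt\le\log(\bar u(T)/\delta)$, which is the claimed bound. For equal initial velocities and $\kappa=1$, the bound yields $\V(T)\ge e^{-2mT}\V(0)$, and the uniform control attains this value.
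\end{proof}

Below the threshold, more is true: no schedule does better than its own time average. This covers situations in which sensing costs differ between agents, or some agents cannot sense at all.

\begin{theorem}[Averaging Principle]\label{t:avg}
Consider a fixed symmetric network with $\lmax(L)\le1$. Let $\alpha:[0,T]\to[0,1]^N$ be measurable and let $\beta=\frac1T\int_0^T\alpha\,dt$. Then
\[
\rho(\Phi(T))\ge e^{-T\,r(\beta)} .
\]
Consequently, if the budget constraint is replaced by $\alpha(t)\in\mathcal A$, for any nonempty closed convex set $\mathcal A\subset[0,1]^N$, the best rate is attained by a constant control.
\end{theorem}

\begin{proof}
Let $P=I-L$ and $\rho_0=\rho((1-\beta)P)$, so that $r(\beta)=1-\rho_0$. Both sides of the inequality are continuous as $\eta\to0$ when $P$ and $\alpha$ are replaced by $(1-\eta)P+\eta J$ and $(1-\eta)\alpha$. We may therefore assume that $P$ and $1-\beta$ have positive entries. Choose $\phi>0$ with $(1-\beta)P\phi=\rho_0\phi$, put $\psi=P\phi$, and normalize so that $\ip\phi\psi=1$.

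Extend $\alpha$ periodically, and set $u(t)=e^t\,\psi\,\Phi(t)\phi$ and $K_{ij}=P_{ij}/(\psi_i\psi_j)$. Then $\dot u=\psi^2(1-\alpha)Ku$, $Ku(0)=\one$ and $\bar u(0)=1$. The Cauchy--Schwarz inequality for $P$ gives
\[
\ip z{Kz}=\ip{z/\psi}{P(z/\psi)}\ip\phi{P\phi}\ge\ip{z/\psi}{P\phi}^2=\bar z^2 .
\]
By Theorem \ref{t:path}, $\log\bar u(nT)\ge nT\ip{\psi^2}{1-\beta}=nT\rho_0$ for every integer $n\ge1$. In other words, $\ip\psi{\Phi(T)^n\phi}\ge e^{-nTr(\beta)}$. Taking $n$th roots proves the inequality.

If $\alpha$ takes values in $\mathcal A$, so do its averages. Hence $\|\Phi(T)\|_\infty\ge\exp(-T\max_{\beta\in\mathcal A}r(\beta))$ for all $T$.
\end{proof}

\subsection{Arbitrary networks}

\begin{theorem}[Threshold for leadership]\label{t:iff}
On a fixed strongly connected network, $r^*=m$ if and only if $L$ is symmetric and $\lmax(L)\le1$. If $L$ is symmetric and $\lmax(L)>1$, some constant control has rate greater than $m$.
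\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem \ref{t:speed}. For the converse, let $P=I-L$, and write $\mathfrak s(A)$ for the largest real part of an eigenvalue of $A$. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $P$ and all the others have smaller real part. Thus $\mathfrak s$ is analytic near $P$, and
\[
\mathfrak s(P+A)=1+\ip\pi{A\one}+O(\|A\|^2),\qquad\text{where }P^\top\pi=\pi,\quad\bar\pi=1 .
\]
Every small $h\in\R^N$ with $\bar h=0$ defines a control through $1-\alpha=(1-m)(1+h)$. By \eqref{udyn}, its rate is $1-(1-m)\,\mathfrak s((1+h)P)$. We distinguish three cases.

\emph{(a) $\pi\ne\one$.} For $h=\eta(\one-\pi)$ we get $\mathfrak s((1+h)P)=1-\eta\|\pi-\one\|^2+O(\eta^2)$. The rate exceeds $m$ for small $\eta>0$.

\emph{(b) $\pi=\one$ and $P\ne P^\top$.} We use a Lie bracket variation. The antisymmetric form $\omega(g,h)=\ip g{(P-P^\top)h}$ is not zero, and it vanishes when one argument is $\one$. So there are small vectors $h_1,h_2$ of mean zero with $\omega(h_2,h_1)<0$. Put $h_3=-h_1-h_2$ and $X_k=(1+h_k)P$. Apply the three controls cyclically, each for a time $\tau/(1-m)$. The period map of \eqref{udyn} is
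\[
e^{\tau X_3}e^{\tau X_2}e^{\tau X_1}=\exp\Big(3\tau\big(P+\tfrac\tau6Z+O(\tau^2)\big)\Big),\qquad Z=\sum_{k>l}[X_k,X_l].
\]
Since $\ip\one{X_kX_l\one}=1+\ip{h_k}{Ph_l}$, we have $\ip\one{Z\one}=\omega(h_3,h_1+h_2)+\omega(h_2,h_1)=\omega(h_2,h_1)$. The rate is $m-(1-m)\frac\tau6\omega(h_2,h_1)+O(\tau^2)$, which exceeds $m$ for small $\tau$.

\emph{(c) $P$ is symmetric and $Ph=\nu h$ with $h\neq0$ and $\nu<0$.} Then $\bar h=0$. The principal eigenvector of $(1+\eta h)P$ with mean $1$ is $\phi=\one+\eta h/(1-\nu)+O(\eta^2)$. Taking means in the eigenvalue equation gives
\[
\mathfrak s((1+\eta h)P)=1+\eta\ip h{P\phi}=1+\eta^2\frac\nu{1-\nu}\|h\|^2+O(\eta^3).
\]
This is less than $1$ for small $\eta\ne0$.
\end{proof}

\section{Optimal rate with distance-dependent interaction}\label{sec:rate}

In the full model, the control also moves the agents and thereby changes the network. The speed limit survives this additional freedom.

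\begin{theorem}\label{t:full}
Consider the full model, and let $\kappa=\max\{1,\sup a\}$.
\begin{itemize}
\item[(i)] We have $m\le r^*\le\min\{1,\kappa m\}$. In particular, if $a\le1$, then $r^*=M/N$ and the uniform control attains it.
\item[(ii)] If $a(0)>1$, then $r^*>m$ on a nonempty open set of initial data.
\item[(iii)] If $a(0)=\kappa$ and $M$ is an integer, the upper bound in (i) is reached for some initial data.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i)} Let $r(\alpha)>0$. Then $x(t)$ converges to some $x^\infty$, and the weights $a_{ij}(t)$ converge to limits $a_{ij}^\infty$. Given $\eta\in(0,1)$, there is a time $s$ after which
\[
0\le a_{ij}(t)-(1-\eta)a_{ij}^\infty\le2\kappa\eta\qquad\text{for all }i\ne j .
\]
Put $L'=(1-\eta)L(x^\infty)$. Then $\lmax(L')\le\kappa$ by \eqref{gap}, and $L(x(t))\xi\le L'\xi+2\kappa\eta\,\xi$ for $t\ge s$. Thus $e^{2\kappa\eta t}\xi$ is a positive supersolution of \eqref{dyn} on the fixed network $L'$. Comparison and Theorem \ref{t:speed} give $r(\alpha)\le\kappa m+2\kappa\eta$. Now let $\eta\to0$.

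\emph{(ii)} Under the uniform control, the positions converge to a limit $x^\circ$, which depends continuously on the initial data by Proposition \ref{p:basic}(iii). We claim that if a constant control $\beta$ has rate $r_0>0$ on the fixed network $L(x^\circ)$, then $r^*\ge r_0$ in the full model.

To see this, let $0<\eta<r_0/2$. There is a Euclidean norm on $(\R^d)^N$ whose logarithmic derivative along the system with $\beta$ and $L(x^\circ)$ is at most $-r_0+\eta$. Along the full model with control $\beta$, this derivative is at most $-r_0+2\eta$ as long as $x$ stays in a small ball around $x^\circ$. Use the uniform control until time $s$, and $\beta$ afterwards. While $x$ remains in the ball, it moves by $O(R(s))$ in total. For large $s$ it therefore never leaves, and the claim follows.

If all the agents start with the same position and the same nonzero velocity, then $L(x^\circ)=a(0)(I-J)$. Theorem \ref{t:iff} provides a constant control with rate greater than $m$ on this network. By continuity, the same holds for nearby initial data.

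\emph{(iii)} Take the same initial data, and let $\beta_i=1$ for $M$ agents and $\beta_i=0$ for the others. On the network $\kappa(I-J)$, system \eqref{dyn} is block triangular. The block of the leaders is $-I$. The block of the followers has the simple eigenvalue $-\kappa m$, and its other eigenvalues equal $-\kappa$. The rate is thus $\min\{1,\kappa m\}$, and the claim in (ii) applies.
\end{proof}

For a nonincreasing function $a$, the uniform control therefore has the best rate for all initial data satisfying Hypothesis \ref{h:hull} if and only if $a(0)\le1$.

\section{Optimal control for final cost with weak interaction}\label{sec:final}

We turn to Problem \ref{pb:final} for the full model. In this section and in the Appendix we make a further assumption, which the Cucker--Smale function satisfies.

\begin{hyp}\label{h:weak}
There are $b>0$ and $p\ge0$ such that $b(1+\ell)^{-p}\le a(\ell)\le1$ for all $\ell\ge0$.
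\end{hyp}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $a$, $N$, $M$, $d$ and the initial data, but not on $T$, on the control or on intermediate times. We write $P(t)=I-L(x(t))$ and $K=P(T)$. These matrices are symmetric, stochastic and positive semidefinite, with diagonal entries at least $1/N$. The budget left unused after time $s$ is measured by
\[
U(s)=\int_s^T(m-\bar\alpha)\,dt\ge0 .
\]

\subsection{Size of the minimal cost}

\begin{theorem}\label{t:value}
For all $T>0$,
\[
c\,e^{-2mT}\le\min_\alpha\V(T)\le\V(0)\,e^{-2mT}.
\]
Every optimal control satisfies $U(0)\le C$, and $R(t)\le Ce^{-mt/2}$ on $[0,T]$.
\end{theorem}

\begin{proof}
The uniform control gives the upper bound. Take now any control, and let $s$ maximize $e^{mt/2}R(t)$ on $[0,T]$. Then
\[
R(s)\ge e^{-ms/2}R(0),\qquad R(t)\le R(0)e^{-m(t-s)/2}\quad\text{for }s\le t\le T .
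\]
All mutual distances on $[0,T]$ are thus at most $C(1+s)$. So the entries of $K$ are at least $c(1+s)^{-p}$. For $t\ge s$, they differ from those of $P(t)$ by at most $Ce^{-m(t-s)/2}$. Let $u=e^t\xi$ and $y=Ku$. By \eqref{udyn},
\[
\dot u/y\ge1-\alpha-\min\{1,\,C(1+s)^pe^{-m(t-s)/2}\}\qquad\text{on }[s,T].
\]
The integral of this minimum is at most $C\log(2+s)$. Also $y(s)\ge c(1+s)^{-p}\bar u(s)$. Inequality \eqref{main} on $[s,T]$ now yields
\[
U(s)-m(T-s)\le\log\frac{\bar\xi(T)}{\bar\xi(s)}+C\log(2+s).
\]
Since $\bar\xi(s)\ge cR(s)\ge ce^{-ms/2}$, we conclude that
\[
\log\big(e^{mT}\bar\xi(T)\big)\ge U(s)+\frac{ms}2-C\log(2+s).
\]
The right side is bounded below, which proves the lower bound. For an optimal control the left side is bounded above, so $s\le C$ and $U(s)\le C$. Then $U(0)\le ms+U(s)\le C$, and $e^{mt/2}R(t)\le e^{ms/2}R(0)\le C$ on $[0,T]$.
\end{proof}

In particular, the total duration of Inactivation is bounded independently of the horizon.

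\subsection{Leadership is transient}

\begin{theorem}[Sharing Principle]\label{t:turnpike}
Suppose that $\sup a<1$. There are $C,\gamma>0$ such that, for every $T$, every optimal control, every agent $i$ and all $0\le s\le t\le T$,
\[
|v_i(t)-\bar v(t)|\le Ce^{-\gamma t}|\bar v(t)|\qquad\text{and}\qquad\Big|\int_s^t\Big(\alpha_i(\tau)-\frac MN\Big)d\tau\Big|\le Ce^{-\gamma s}.
\]
\end{theorem}

For the proof, fix an optimal control and define the relative disagreement $\eps\geq 0$ and its tail integral $E$ by
\[
\eps^2=\frac1{N|\bar v|^2}\sum_i|v_i-\bar v|^2,\qquad E(s)=\int_s^T\eps^2\,dt .
\]
Then $\V=|\bar v|^2(1+\eps^2)$. Since $|v_i|+|\dot v_i|\le C|\bar v|$, the function $\eps$ is bounded and Lipschitz, with uniform constants. By Theorem \ref{t:value} the positions are uniformly bounded, so all entries of $P(t)$ are at least $c$. The same theorem and the Cauchy--Schwarz inequality give
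\begin{equation}\label{freeze}
\|P(t)-K\|\le C\int_t^Te^{-m\tau/2}\eps(\tau)\,d\tau\le Ce^{-mt/2}E(t)^{1/2}.
\end{equation}

\begin{lemma}\label{l:diss}
Suppose that $\sup a<1$. Let $s\in[0,T]$, and let $f\in\R^d$ be a unit vector with $f\cdot v_i(s)\ge\frac\sigma2|v_i(s)|$ for all $i$. Put $\zeta_i=f\cdot v_i$ and $w=\zeta(s)/\bar\zeta(s)-1$. Then $\|w\|\le C\eps(s)$ and
\[
U(s)+c\int_s^T\frac{\|\zeta-\bar\zeta\|^2}{|\bar v|^2}\,dt\le m(T-s)+\log\frac{\bar\zeta(T)}{\bar\zeta(s)}+\tfrac12\ip w{Kw}+C\eps(s)^3+Ce^{-ms/2}E(s),
\]
with constants independent of $f$.
\end{lemma}

\begin{proof}
By Proposition \ref{p:basic}(i), the condition on $f$ persists on $[s,T]$. Hence $\zeta>0$ and $\frac\sigma2|\bar v|\le\bar\zeta\le|\bar v|$ there. Put $u=e^{t-s}\zeta/\bar\zeta(s)$ and $y=Ku$. Then
\[
\dot u=(1-\alpha)P(t)u,\qquad\|u-\bar u\|\le C\eps\bar u,\qquad c\bar u\le y\le N\bar u,\qquad P(t)u\ge c\bar u .
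\]
In particular $\|w\|\le C\eps(s)$. We apply Theorem \ref{t:rem} with $\mu=1-\sup a$, as allowed by \eqref{gap}, and estimate its terms.

Since $(P(t)-K)\one=0$, we have $\ip{\dot u}{1/y}\ge1-\bar\alpha-C\|P(t)-K\|\eps$. By \eqref{freeze} and the Cauchy--Schwarz inequality,
\[
\int_s^T\ip{\dot u}{1/y}\,dt\ge(1-m)(T-s)+U(s)-Ce^{-ms/2}E(s).
\]
Next, $\dot y=K\dot u\ge c\bar u$, because the entries of $K$ are at least $c$ and $\sum_j(1-\alpha_j)\ge N-M$. By \eqref{gap}, $\|u-y\|=\|L(x(T))u\|\ge c\|u-\bar u\|$. Therefore
\[
\ip{(u-y)^2}{\dot y/y^3}\ge c\,\frac{\|u-\bar u\|^2}{\bar u^2}\ge c\,\frac{\|\zeta-\bar\zeta\|^2}{|\bar v|^2}.
\]
Lastly, $u(s)=1+w$, $y_-\ge c$ and $0\le1-y_-\le C\eps(s)$. So $B\le\frac12\ip w{Kw}+C\eps(s)^3$. Inserting these three estimates in Theorem \ref{t:rem} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:turnpike}]
Switching to the uniform control at time $s$ cannot lower the cost. Thus $|\bar v(T)|^2\le e^{-2m(T-s)}\V(s)$, and
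\begin{equation}\label{cheap}
m(T-s)+\log\frac{|\bar v(T)|}{|\bar v(s)|}\le\tfrac12\eps(s)^2 .
\end{equation}
We now choose a family $\mathcal F$ of at most $2d$ unit vectors that satisfy the assumption of Lemma \ref{l:diss}, in such a way that $\sum_{f\in\mathcal F}(f\cdot z)^2\ge c|z|^2$ on $\R^d$ and
\begin{equation}\label{family}
\sum_{f\in\mathcal F}\log\frac{f\cdot\bar v(T)}{f\cdot\bar v(s)}\le|\mathcal F|\log\frac{|\bar v(T)|}{|\bar v(s)|}+C\eps(s)^2 .
\end{equation}
Let $\eps_0$ be a small constant. If $\eps(s)\le\eps_0$, complete $n_1=\bar v(s)/|\bar v(s)|$ to an orthonormal basis $n_1,\dots,n_d$. Let $\mathcal F$ consist of $n_1$ and the vectors $f_k^\pm=(n_1\pm n_k)/\sqrt2$, $k\ge2$. They satisfy $f\cdot v_i(s)\ge\frac12|v_i(s)|$. We have $n_1\cdot z\le|z|$ and $(f_k^+\cdot z)(f_k^-\cdot z)\le\frac12|z|^2$, with equality for $z=\bar v(s)$, and \eqref{family} follows.

If $\eps(s)>\eps_0$, let $\mathcal F$ be a fixed basis of unit vectors within distance $\sigma/2$ of $\ee$. Then $\frac\sigma2|\bar v|\le f\cdot\bar v\le|\bar v|$ at all times. So \eqref{family} holds with the error $d\log(2/\sigma)$, which is at most $C\eps(s)^2$.

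Sum Lemma \ref{l:diss} over $\mathcal F$ and use \eqref{cheap} and \eqref{family}. This gives $U(s)+cE(s)\le C\eps(s)^2+Ce^{-ms/2}E(s)$. Hence there is $s_0$, independent of $T$ and of the optimal control, such that
\begin{equation}\label{tail}
U(s)+E(s)\le C\eps(s)^2\qquad\text{for }s_0\le s\le T .
\end{equation}
Since $E'=-\eps^2$ and $\eps$ is bounded, $E(s)\le Ce^{-cs}$ on $[0,T]$. Since $\eps$ is bounded and Lipschitz, $\eps(t)^3\le C\int_{t-1}^t\eps^2\le CE(t-1)$ for $t\ge1$. So $\eps(t)\le Ce^{-\gamma t}$ for some $\gamma>0$, which is the first estimate.

After a uniformly bounded time, we thus have $\log(\xi_i/\bar\xi)=O(e^{-\gamma t})$ and, by \eqref{dyn}, $\frac d{dt}\log\xi_i=-\alpha_i+O(e^{-\gamma t})$. It follows that $|\int_s^t(\alpha_i-\alpha_j)|\le Ce^{-\gamma s}$ for all $i,j$. Averaging over $j$ and using the bound \eqref{tail} on $U(s)$ gives the second estimate. Earlier times are covered by increasing $C$.
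\end{proof}

Because $\Phi(t)$ is invertible, the linear span of the velocities never changes. Exact consensus in finite time is therefore impossible unless the initial velocities are collinear. When they are, every optimal control over a long horizon achieves it.

\begin{theorem}[Exact sharing]\label{t:finite}
Suppose that $\sup a<1$ and that the $v_i(0)$ are multiples of one vector, as is the case for $d=1$. There is $t^*$ such that, for every $T>t^*$, every optimal control satisfies $v_1=\dots=v_N$ on $[t^*,T]$ and
\[
\alpha_1=\dots=\alpha_N=M/N\quad\text{almost everywhere on }[t^*,T].
\]
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
The assumption $\sup a<1$ serves only to bound the smallest eigenvalue of $K$ from below. For $a(\ell)=(1+\ell^2)^{-p/2}$ with $p>0$, the matrix $K-J$ is the Laplacian with weights $1-a_{ij}$, and this network is connected unless all final positions coincide. By compactness, Theorems \ref{t:turnpike} and \ref{t:finite} then hold for the optimal trajectories whose final diameter is at least a given $\ell_0>0$, with constants depending on $\ell_0$. Both theorems fail for $a\equiv1$. Indeed, by the two-agent solution in \cite{PPS} with $M=d=1$, it is then optimal to keep a single leader until time $T-2\log2$.
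\end{remark}

\section{Optimal control with strong interaction}\label{sec:strong}

\subsection{Case of a constant interaction}

For $a\equiv\kappa$ with $0<\kappa<1$, Theorem \ref{t:turnpike} says that roles disappear. For $\kappa>1$ they become lasting.

\begin{theorem}[Persistence of leaders]\label{t:persist}
Let $M$ be an integer and let $a\equiv\kappa\in(1,N/M)$. There are $c,C>0$, independent of $T$, such that
\[
c\,e^{-2\kappa mT}\le\min_\alpha\V(T)\le Ce^{-2\kappa mT}.
\]
For every optimal control $\alpha$ there is a piecewise constant function $\beta:[0,T]\to\{0,1\}^N$, with at most $C$ jumps, such that $\sum_i\int_0^T|\alpha_i-\beta_i|\,dt\le C$.
\end{theorem}

\begin{proof}
Put $q=\xi/\bar\xi$ and $\omega=\ip\alpha q\ge0$. From \eqref{dyn},
\[
\frac d{dt}\log\bar\xi=-\kappa\bar\alpha+(\kappa-1)\omega ,
\]
which gives the lower bound. As computed in Theorem \ref{t:full}(iii), $M$ permanent leaders produce a simple dominant eigenvalue $-\kappa m$, which gives the upper bound. An optimal control must therefore satisfy $\int_0^T\omega\,dt\le C$.

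Since $\alpha_iq_i\le N\omega$ and $q_i\le N$,
\[
\dot q_i=-\alpha_iq_i+\kappa(1-\alpha_i)(1-q_i)+q_i\big(\kappa\bar\alpha-(\kappa-1)\omega\big)\ge\kappa(1-\alpha_i)(1-q_i)-\kappa N\omega .
\]
The bounded function $\hat q_i=\min\{q_i,\frac12\}$ thus has derivative at least $\frac\kappa2(1-\alpha_i)1_{\{q_i<1/2\}}-\kappa N\omega$ almost everywhere. It follows that its total variation is at most $C$, and that $\int_{\{q_i<1/2\}}(1-\alpha_i)\,dt\le C$. We also have $\int_{\{q_i>1/4\}}\alpha_i\,dt\le4N\int_0^T\omega\,dt\le C$.

Set $\beta_i=1$ when $q_i\le\frac14$ and $\beta_i=0$ when $q_i\ge\frac12$. In between, let $\beta_i$ keep its previous value, or the value $0$ if there is none. The two integral bounds give $\int_0^T|\alpha_i-\beta_i|\,dt\le C$. Between consecutive jumps of $\beta_i$, the function $\hat q_i$ varies by at least $\frac14$, so the number of jumps is bounded.
\end{proof}

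\subsection{Case of a small budget}

The selection of leaders when $M$ is small compared with $N$ was a main motivation of \cite{PPS}. On a fixed symmetric network with comparable weights, it is governed by the degrees.

\begin{theorem}[Choice of leaders]\label{t:small}
Consider a fixed symmetric network with $0<a_-\le a_{ij}\le a_+$ and degrees $k_1\ge\dots\ge k_N$. Let $M$ be an integer. Then
\[
|r^*-\Lambda|\le Cm^2,\qquad\text{where}\quad\Lambda=\frac1N\sum_{i=1}^M\max\{1,k_i\},
\]
and $C$ depends only on $a_-$ and $a_+$. A rate of at least $\Lambda-Cm^2$ is achieved by the constant control equal to $1$ on $S=\{i\le M:k_i>1\}$ and to $\beta=(M-|S|)/N$ elsewhere.
\end{theorem}

\begin{proof}
Since rates lie in $[0,1]$ and $\Lambda\le Cm$, we may assume that $m$ is small.

For the upper bound take any control, $\xi(0)=\one$ and $X=\max_i\xi_i$. We have $(\xi-L\xi)_i\le(1-k_i)\xi_i+k_iX\le\max\{1,k_i\}X$. Hence $\dot{\bar\xi}=-\ip\alpha{\xi-L\xi}\ge-\Lambda X$. At an index where $\xi_i=X$ we have $(L\xi)_i\ge a_-(X-\bar\xi)$. So $\dot X\le-b(X-\bar\xi)$ almost everywhere, with $b=\min\{1,a_-\}$. The ratio $q=X/\bar\xi$ therefore satisfies
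\[
\dot q\le-b(q-1)+\Lambda q^2,\qquad q(0)=1 .
\]
When $4\Lambda<b$, the right side is negative at $q=1+4\Lambda/b$, so $q$ stays below this value. Thus $r^*\le\Lambda(1+4\Lambda/b)$.

For the proposed control, let $F$ be the complement of $S$. The system is block triangular, and its rate is $\min\{1,\beta+(1-\beta)\nu\}$, where $\nu$ is the smallest eigenvalue of the block $L_{FF}$. This block is the Laplacian of the weights inside $F$, still normalized by $1/N$, plus the diagonal matrix $W_j=\frac1N\sum_{i\in S}a_{ij}\in[0,a_+m]$.

Take means and norms over $F$, and note that $|F|\ge N/2$. If $\|z\|=1$ and $z'=z-\bar z$, then
\[
\ip z{L_{FF}z}\ge\tfrac12a_-\|z'\|^2+(1-\|z'\|^2)\bar W-2a_+m\|z'\|\ge\bar W-Cm^2 .
\]
Hence $\bar W-Cm^2\le\nu\le\bar W\le a_+m$. Finally, $\bar W\ge\frac1N\sum_{i\in S}(k_i-a_+m)\ge\Lambda-\beta-a_+m^2$. So the rate is at least $\Lambda-Cm^2$.
\end{proof}

\subsection{Case of a general network}

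Below the threshold, $r^*=m$ on every symmetric network. Just above it, $r^*$ encodes a hard combinatorial quantity.

\begin{prop}\label{p:hard}
For each rational $\eta\in(0,1)$, it is NP-hard to compute $r^*$ for $M=3N/4$ on fixed symmetric networks with positive weights and $\lmax(L)\le1+\eta$.
\end{prop}

\begin{proof}
Let $A$ be the adjacency matrix of a $3$-regular graph on $N$ vertices, and let $\iota\ge N/4$ be its independence number. Computing $\iota$ is NP-hard \cite{GJ}. Put $P=(1-\eta)J+\frac\eta4(I+A)$ and $L=I-P$. This is a Laplacian with positive weights and $\lmax(L)\le1+\eta/2$.

The Motzkin--Straus theorem \cite{MS} states that $z^\top(I+A)z\ge(\sum_iz_i)^2/\iota$ for all $z\ge0$. So Theorem \ref{t:path} applies to \eqref{udyn} with $K=P$ and $\theta=1-\eta+\eta N/(4\iota)$. For $u(0)=\one$ and any control, it gives $\theta T/4\le\log(1+\theta\bar u(T))$. Hence $r^*\le1-\theta/4$.

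Conversely, let $1-\alpha_i=N/(4\iota)$ on a largest independent set, and let $\alpha_i=1$ elsewhere. This control is admissible. The block of $(1-\alpha)P$ on that set has all row sums equal to $\theta/4$, and the other rows vanish. Thus $r^*=1-\theta/4$, and this number determines $\iota$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{t:finite}]
We may take $\ee$ along the common direction, so that $v_i=\xi_i\ee$ at all times. Our aim is to improve \eqref{tail}, after increasing $s_0$, to
\begin{equation}\label{cubic}
E(s)\le C\eps(s)^3\qquad\text{for }s_0\le s\le T-1 .
\end{equation}
Fix such an $s$, and write $\eps=\eps(s)$ and $w=\xi(s)/\bar\xi(s)-1$, so that $\bar w=0$ and $\|w\|=\eps$. By \eqref{tail}, it suffices to treat small $\eps>0$.

We construct a control that reaches consensus in time $h=H\eps<1$, where $H=2\sqrt N/\min\{m,1-m\}$. On $[s,s+h]$, put $\chi(t)=1-(t-s)/h$ and consider the velocities
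\[
\tilde v_i=e^{-(t-s)}\bar\xi(s)\,\tilde u_i\,\ee,\qquad\tilde u=g+\chi w,
\]
where $g$ is a scalar function with $g(s)=1$. Let $\tilde x$ be the corresponding positions, starting from $x(s)$. Put $\tilde P=I-L(\tilde x)$ and $\tilde y=\tilde P\tilde u=g+\chi\tilde Pw$. We determine $g$ by requiring that the whole budget be used:
\[
\ip{\dot g-w/h}{1/\tilde y}=1-m .
\]
Together with $\dot{\tilde x}=\tilde v$, this is a locally Lipschitz differential equation for $(g,\tilde x)$ as long as $\frac12\le g\le2$. Since $w$ and $\tilde Pw$ have mean zero,
\[
\ip\one{1/\tilde y}=g^{-1}+O(\eps^2),\qquad\ip w{1/\tilde y}=-\chi g^{-2}\ip w{\tilde Pw}+O(\eps^3).
\]
Consequently,
\begin{equation}\label{geq}
\frac{\dot g}g=1-m-\frac\chi{hg^2}\ip w{\tilde Pw}+O(\eps^2).
\end{equation}
The solution thus exists on $[s,s+h]$, with $g=1+O(\eps)$ and $\dot g=1-m+O(\eps)$. By \eqref{udyn}, it is the trajectory of the control $\tilde\alpha$ given by
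\[
1-\tilde\alpha_i=\frac{\dot g-w_i/h}{\tilde y_i}=1-m-\frac{w_i}h+O(\eps).
\]
This control has mean $m$. Since $|w_i|/h\le\frac12\min\{m,1-m\}$, it is admissible for small $\eps$.

The positions move by $O(\eps)$ on this interval, and $\|P(s)-K\|\le C\eps$ by \eqref{freeze} and \eqref{tail}. Hence $\tilde P=K+O(\eps)$. Integrating \eqref{geq} gives
\[
\log g(s+h)=(1-m)h-\tfrac12\ip w{Kw}+O(\eps^3).
\]
At time $s+h$ the velocities are equal, and we continue with the uniform control. The optimal control does at least as well as this one, and $\bar\xi(T)^2\le\V(T)$. Therefore
\[
m(T-s)+\log\frac{\bar\xi(T)}{\bar\xi(s)}\le-\tfrac12\ip w{Kw}+C\eps^3 .
\]
Insert this in Lemma \ref{l:diss} with $f=\ee$. The quadratic terms cancel, leaving $cE(s)\le C\eps^3+Ce^{-ms/2}E(s)$. This proves \eqref{cubic}.

Since $E'=-\eps^2$, \eqref{cubic} shows that $(E^{1/3})'\le-c$ on $[s_0,T-1]$ as long as $E>0$. Also $E(s_0)\le C$. So there is $s_1\geq s_0$, independent of $T$ and of the optimal control, such that $E(s_1)=0$ whenever $T\ge s_1+1$. The velocities are then equal and nonzero on $[s_1,T]$. Equation \eqref{dyn} reduces to $\dot v_i=-\alpha_iv_i$, so the $\alpha_i$ are equal almost everywhere on this interval. By \eqref{tail}, $U(s_1)=0$, and their common value is $m$. We take $t^*=s_1+1$.
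\end{proof}

\end{document}
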